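\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\obl}{\rho_{\mathrm{obl}}}
\newcommand{\ada}{\rho_{\mathrm{ada}}}

\title{Sample Complexity of List-Decodable Mean Estimation:\\ a Kneser Graph Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
List-decodable learning allows estimation from a dataset in which only a fraction $\alpha$ of the points are genuine. For the mean of a $d$-dimensional Gaussian with identity covariance, a list of $O(1/\alpha)$ candidates can reach error $O(\sqrt{\log(1/\alpha)})$. However, the number of samples this takes has only been located between roughly $d/\alpha$ and $d/\alpha^2$. This paper closes the gap. We determine the minimax error up to absolute constants, as a joint function of the sample size $n$ and the list size, in all sufficiently high dimensions. The answer depends on whether the adversary sees the genuine points. If it does not, the sampling term in the squared error is $d/(\alpha n)$, as if the genuine points were marked. If it does, the term is $d/(\alpha^2n)$, and no list of dimension-free size improves it. This lower bound uses the spectrum of the Kneser graph to build one dataset containing many overlapping, exactly Gaussian samples with distant means. We also show that an error $\epsilon$ well below $\sqrt{\log(1/\alpha)}$ takes $d\cdot\exp(\Theta(\log^2(1/\alpha)/\epsilon^2))$ samples against either adversary.
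\end{abstract}

\section{Introduction}

When data are gathered from sources that cannot be vetted, the genuine points may be a minority. No single estimate can then be trusted, since the other sources can imitate several different truths. List-decodable learning \cite{BBV,CSV} asks instead for a short list of estimates, one of which is accurate. Its basic instance is Gaussian mean estimation. Among $n$ points in $\R^d$, there are $\alpha n$ \emph{inliers} drawn from $\N(\mu,I)$, and the rest are \emph{outliers} supplied by an adversary. Write $\ell:=\log(1/\alpha)$. With unlimited data, the best error for a list of size $\mathrm{poly}(1/\alpha)$ is $\Theta(\sqrt\ell)$ \cite{DKS}.

The finite-sample picture is less complete. The resilience argument of \cite{SCV} gives squared error $O(\ell+d/(\alpha^2n))$. The best lower bound we are aware of is $\Omega(\ell+d/(\alpha n))$, whose second term holds even without outliers. In this paper we ask: \emph{How many samples does list-decodable mean estimation need, and can a longer list make up for having fewer?}

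We answer both questions. For lists of size $L$, define
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\bigl\{L,\ \max\{1/\alpha,\ n/d\}\bigr\}.
\end{equation}
We consider two settings, in increasing order of the adversary's power.

\paragraph{With oblivious outliers} In the first setting the adversary knows $\mu$ but does not see the inliers. We show that the minimax squared error is
\[
\Theta\Bigl(\frac{\ell^2}{\log\Lambda}+\frac{d}{\alpha n}\Bigr).
\]
The first term is $\Theta(\ell)$ when $L=\mathrm{poly}(1/\alpha)$. The main work here is an estimator, which saves a factor $1/\alpha$ in samples over resilience and loses no logarithm.

\paragraph{With adaptive outliers} In the second setting, the usual one in list-decodable learning, the adversary sees the inliers before it adds its points. We show that the minimax squared error is
\[
\Theta\Bigl(\frac{\ell^2}{\log\Lambda}+\frac{d}{1+\alpha^2 n}\Bigr).
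\]
This holds for every $n$ when $L=\Theta(1/\alpha)$. It holds for every longer list, with absolute constants, once $n$ exceeds a threshold that depends only on $\alpha$ and $L$. The main work here is the lower bound.

\medskip
For example, take $n=\Theta(d/\alpha)$ and $L=\Theta(1/\alpha)$. The optimal error is $\Theta(\sqrt{\log(1/\alpha)})$ in the first setting and $\Theta(1/\sqrt\alpha)$ in the second. Polynomial-time algorithms already reach $O(1/\sqrt\alpha)$ at this sample size, assuming only bounded covariance \cite{CMY,DKKLT}. Our lower bound shows that, against adaptive outliers, neither Gaussian inliers nor unlimited computation improves on them there.

Our results are statistical, and our estimators are not computationally efficient. All proofs are in the Appendix.

\subsection{Related works}

Two lines of work are closest to ours.

\paragraph{List-decodable mean estimation} The problem was introduced in \cite{CSV}, with adversarial crowdsourcing \cite{SVC} among its applications. Diakonikolas, Kane and Stewart \cite{DKS} found the optimal error with unlimited data. Efficient algorithms for bounded covariance use $O(d/\alpha)$ samples \cite{CMY,DKKLT}. Chen, Compton, Kane and Li \cite{CCKL} recently showed that lists of size $L=\exp(O(\ell^2/\epsilon^2))$ permit any error $\epsilon$, and gave an algorithm whose time and sample size scale with the dimension as $d^{O(\log L)}$. The relation $\epsilon^2\approx\ell^2/\log L$ is thus due to \cite{DKS,CCKL}. Our contribution is the dependence on $n$.

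\paragraph{Adaptive and oblivious adversaries} Blanc and Valiant \cite{BV} showed, over finite domains, that the two kinds of adversary are equivalent up to a polynomial increase in sample size. Canonne, Hopkins, Li, Liu and Narayanan \cite{CHLLN} separated them for Gaussian mean \emph{testing} with a minority of outliers, by correlating the outliers with the inliers. We obtain a tight separation for estimation. Closest in spirit to our lower bound is Steinhardt's bound for semi-random planted clique \cite{Ste}, which hides the planted set among overlapping sets that look equally plausible. We use the same principle. Our construction makes the competing explanations exactly indistinguishable, and lets their number grow without weakening the bound.

\section{Formulation}

Let $\alpha\in(0,1/2]$, and let $m:=\alpha n$ be a positive integer. Nature draws $m$ independent inliers from $\N(\mu,I)$, where $\mu\in\R^d$ is unknown. An adversary who knows $\mu$ adds $n-m$ points, and the learner receives all $n$ points in uniformly random order. The adversary is \emph{oblivious} if its points are independent of the inliers. It is \emph{adaptive} if they may depend on the inliers. It never removes or changes an inlier.

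\begin{definition}
A possibly randomized estimator has list size $L$ and error $\rho$ if it returns at most $L$ vectors and, for every $\mu$ and every adversary, one of them is within Euclidean distance $\rho$ of $\mu$ with probability at least $0.9$. The infimum of such $\rho$ is denoted $\obl$ for oblivious adversaries and $\ada$ for adaptive ones.
\end{definition}

Both quantities depend on $(n,d,\alpha,L)$, and $\obl\le\ada$. Throughout we assume
\begin{equation}\label{eq:standing}
L\ge C_0/\alpha,\qquad d\ge C_0\log L,
\end{equation}
for a large absolute constant $C_0$. A list of size $\Omega(1/\alpha)$ is necessary for any finite error, and the second condition excludes lists long enough to act as a net. Logarithms are natural. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to positive absolute constants. We write $\one_S$ for the indicator vector of $S$ and $J$ for an all-ones matrix.

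\subsection{Resilience}

A set is resilient if all its large subsets have nearly the same mean \cite{SCV}. Among $\lceil2/\alpha\rceil$ subsets of size $m$, some two share $\Omega(\alpha m)$ points. If both are resilient, their means are close to the mean of the overlap, and hence to each other. This gives the following known bound, which we reprove for completeness.

\begin{lemma}\label{lem:res}
$\ada^2=O\bigl(\ell+d/(1+\alpha^2n)\bigr)$.
\end{lemma}

The argument estimates a mean from an overlap of about $\alpha^2n$ points, although there are $\alpha n$ inliers. The question is whether this loss is real.

\section{Estimation with oblivious outliers}

\subsection{A warm-up: lower bounds from mixtures}

An oblivious adversary can essentially simulate independent samples from any distribution that dominates $\alpha\N(\mu,I)$. Standard testing arguments for such mixtures, as in \cite{CGR,DKS}, give three obstacles.

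\begin{lemma}\label{lem:low}
\[
\obl^2=\Omega\Bigl(\frac{\ell^2}{\log L}+\frac{\ell^2}{\log\max\{1/\alpha,n/d\}}+\frac d{\alpha n}\Bigr).
\]
\end{lemma}

The middle term arises because a shift of length $\epsilon$ can be hidden everywhere except in a tail of probability $\exp(-\Omega(\ell^2/\epsilon^2))$.

\subsection{Using every inlier: an online denoising approach}

Our estimator replaces each point $x_i$ by a denoised point $y_i$, a posterior mean under a prior learned from the earlier points. After each point, the prior moves a fraction $\alpha$ of the way toward the posterior. An outlier can therefore shrink the weight of a candidate mean by at most a factor $1-\alpha$. Summed over all outliers, the loss in log-weight is only a constant per inlier.

This update is Newton's predictive recursion \cite{New}, studied in online learning as Soft-Bayes \cite{OLL}. We temper the likelihood, as in \cite{Zha}, to convert log-loss into squared error. We also restart on blocks of doubling length, which avoids a logarithmic factor.

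\begin{algorithm}[ht]
\caption{Online Denoising for List Decoding}\label{alg}
\begin{algorithmic}[1]
\STATE Let $n_j:=2^j\lceil400/\alpha\rceil$ and $m_j:=\alpha n_j$. If $n<n_0$, return $\lceil8/\alpha\rceil$ random data points.
\STATE Cut the data into as many consecutive blocks of sizes $n_0,n_1,\dots,n_{j^*}$ as fit. In block $0$, set $y_i:=x_i$.
\STATE For $j=1,\dots,j^*$, let $\pi$ be the uniform mixture of $\N(y_i,(32/m_j)I)$ over $i$ in block $j-1$. Then, for each $i$ in block $j$ in order, set
\[
\tilde\pi(d\nu)\propto e^{-\|x_i-\nu\|^2/4}\,\pi(d\nu),\qquad
y_i:=\int\nu\,\tilde\pi(d\nu),\qquad
\pi\leftarrow(1-\alpha)\pi+\alpha\tilde\pi .
\]
\STATE Return $y_i$ for $\lceil8/\alpha\rceil$ independent uniform indices $i$ in block $j^*$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Against oblivious adversaries, Algorithm \ref{alg} has list size $\lceil8/\alpha\rceil$ and squared error $O(\ell+d/(\alpha n))$.
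\end{theorem}

\paragraph{When do longer lists help} By Lemma \ref{lem:low}, an error well below $\sqrt\ell$ requires both $L$ and $n/d$ to be large. The next lemma shows that this is also sufficient, even against adaptive outliers. It is a finite-sample form of the list-size bound of \cite{CCKL}, with a sample size linear in $d$.

\begin{lemma}\label{lem:high}
Let $M\ge(6/\alpha)^2$ be an integer and suppose $m\ge CdM^4$. Then some estimator has list size $M$ and squared error $O(\ell^2/\log M)$ against adaptive adversaries.
\end{lemma}

Together these results settle the oblivious case.

\begin{theorem}\label{thm:obl}
$\obl^2=\Theta\bigl(\ell^2/\log\Lambda+d/(\alpha n)\bigr)$.
\end{theorem}

\section{Estimation with adaptive outliers}

Algorithm \ref{alg} needs each inlier to be independent of the points before it. We now show that, without this independence, the loss in Lemma \ref{lem:res} cannot be avoided.

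View the dataset as a matrix with one row per point. We make its $d$ columns independent Gaussian vectors with a common covariance $K$, so that $K$ describes correlations \emph{between points}. If $K$ equals $I+\tau J$ on a set $S$ of rows, those rows are exactly an independent sample from $\N(\mu,I)$, for a mean $\mu\sim\N(0,\tau I)$. We want many such sets whose averages are far apart.

\begin{lemma}\label{lem:glue}
Let $K$ be a positive semidefinite $n'\times n'$ matrix, where $n'\le n$. Let $S_1,\dots,S_{10L}\subseteq[n']$ have a common size $m'\ge m$. Suppose that, for some $\tau\ge0$ and $\delta>0$:
\begin{itemize}
\item[(i)] the restriction of $K$ to each $S_a\times S_a$ is $I+\tau J$;
\item[(ii)] for $a\ne b$, the vector $f=(\one_{S_a}-\one_{S_b})/m'$ satisfies $f^\top Kf\ge\delta^2$.
\end{itemize}
Then $\ada^2=\Omega(\delta^2d)$.
\end{lemma}

The choice $K=I$ gives only $\delta^2=O(1/m)$. We must gain a factor $1/\alpha$ using the entries of $K$ that no $S_a\times S_a$ covers.

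\subsection{Correlating the outliers along a Kneser graph}

Let $q=\Theta(1/\alpha)$ be an integer. Label the rows by the $t$-element subsets of $[tq]$, using each label equally often. Let $S_a$ consist of the rows whose label contains $a$, a $1/q$ fraction of all rows. The uncovered pairs are those with disjoint labels, that is, the edges of the Kneser graph. Let $P$ be the transition matrix that moves from a row to a uniform row with a disjoint label, and set
\begin{equation}\label{eq:K}
K:=I-(q-1)^2P+\frac{(q-1)^2}{n'}J .
\end{equation}
Away from the constant vector, the spectrum of $P$ is lopsided. Its positive eigenvalues are at most $1/(q-1)^2$, so $K$ is positive semidefinite. The vectors $\one_{S_a}-\one_{S_b}$ have eigenvalue $-1/(q-1)$, so $K$ multiplies their variance by $q$. Neither fact depends on $t$, which lets us have as many sets as we wish.

\begin{theorem}\label{thm:kneser}
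If $n\ge\alpha^{-100\alpha L}$, then $\ada^2=\Omega\bigl(d/(\alpha^2n)\bigr)$.
\end{theorem}

\subsection{All sample sizes}

When $n$ is too small to contain the Kneser graph, we use lines in a finite plane. This costs a factor $\alpha L$, which is a constant for lists of the optimal order.

\begin{theorem}\label{thm:lines}
For every $n$, $\ada^2=\Omega\bigl(d/(\alpha L(1+\alpha^2n))\bigr)$.
\end{theorem}

We can now state the adaptive rate.

\begin{theorem}\label{thm:ada}
Let $\Psi:=\ell^2/\log\Lambda+d/(1+\alpha^2n)$. For every $n$,
\[
\frac{c\,\Psi}{\alpha L}\le\ada^2\le C\,\Psi .
\]
If $n\ge\alpha^{-100\alpha L}$, then $\ada^2=\Theta(\Psi)$.
\end{theorem}

\paragraph{Sample complexity} Fix $\alpha$, $L$ and a target error $\epsilon$, and let $d$ be sufficiently large in terms of these. Lemma \ref{lem:low} forces $n=\Omega(d/(\alpha\epsilon^2))$, so the last condition in Theorem \ref{thm:ada} holds automatically. Solving Theorems \ref{thm:obl} and \ref{thm:ada} for $n$ gives the necessary and sufficient sample sizes:
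\begin{center}
\begin{tabular}{llcc}
\toprule
Error & List size & Oblivious & Adaptive\\
\midrule
$\epsilon\ge C\sqrt\ell$ & any $L\ge C_0/\alpha$ & $\Theta\bigl(d/(\alpha\epsilon^2)\bigr)$ & $\Theta\bigl(d/(\alpha^2\epsilon^2)\bigr)$\\[2pt]
$\epsilon\le c\sqrt\ell$ & any $L\ge e^{C\ell^2/\epsilon^2}$ & $d\,e^{\Theta(\ell^2/\epsilon^2)}$ & $d\,e^{\Theta(\ell^2/\epsilon^2)}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Remark} The lower bounds apply to every family of inlier distributions that contains the Gaussians $\N(\mu,I)$. For instance, reaching error $O(\alpha^{-1/k})$ under bounded $k$-th moments, with a dimension-free list, requires $\Omega(d/\alpha^{2-2/k})$ samples against adaptive outliers in high dimension.

\section{Concluding remarks}

We have determined the minimax error of list-decodable Gaussian mean estimation in high dimension, for every dimension-free list size and for both kinds of adversary. At errors above the order of $\sqrt{\log(1/\alpha)}$, an adversary who sees the inliers raises the sample complexity by a factor $\Theta(1/\alpha)$. Our adaptive bounds do not always match when $L$ grows faster than $\log n/(\alpha\ell)$. Whether lists of size polynomial in $d$ can improve on $d/(\alpha^2n)$ remains open.

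\section*{Appendix}
\subsection*{A. Proofs}

Let $\varphi$ be the density of $g\sim\N(0,I)$. We use the following standard facts \cite{BLM}.
\begin{itemize}
\item \emph{Gaussian concentration.} If $F$ is $1$-Lipschitz, then $\E e^{\lambda(F(g)-\E F(g))}\le e^{\lambda^2/2}$. In particular, $\Pr(\|g\|>\sqrt d+u)\le e^{-u^2/2}$. Also, $\Pr(\|g\|^2\le d/4)\le e^{-d/4}$.
\item \emph{Gaussian maxima.} For $N$ unit vectors $v_a$, $\E\max_a\langle g,v_a\rangle\le\sqrt{2\log N}$. For any $N$ vectors at pairwise distance at least $\epsilon$, $\E\max_a\langle g,v_a\rangle\ge c\epsilon\sqrt{\log N}$ (Sudakov's inequality).
\item \emph{Uniform convergence.} Over a class of sets of VC dimension $D$, the frequencies in $m$ independent samples are all within $C\sqrt{D/m}$ of their probabilities, with probability at least $0.9$. Intersections of at most $M\ge2$ open halfspaces in $\R^d$ have $D=O(dM\log M)$ \cite{BEHW}.
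\end{itemize}

\subsection*{Proof for Lemma \ref{lem:res}}
\begin{proof}
Set
\[
k:=\lceil\alpha m/4\rceil,\qquad u:=\sqrt{2k\log(4e/\alpha)+5},\qquad R:=(\sqrt d+u)/\sqrt k .
\]
Call $\nu$ plausible if there is a witness set of $m$ data points, all of whose $k$-subsets have mean within $R$ of $\nu$. By averaging, its larger subsets do too. Since $\binom mk\le(4e/\alpha)^k$, the inliers are a witness for $\mu$ with probability at least $1-e^{-5/2}>0.9$.

Return a maximal collection of plausible vectors at pairwise distances greater than $2R$. Any two of their witnesses share at most $k-1<\alpha m/4$ points. If there were $N=\lceil2/\alpha\rceil$ such vectors, their witnesses would cover at least
\[
Nm-\binom N2\frac{\alpha m}4\ge\frac34Nm>n
\]
points, which is impossible. So the list has fewer than $N$ entries. By maximality, one is within $2R$ of $\mu$ whenever $\mu$ is plausible. Finally, $R^2=O(\ell+d/(1+\alpha^2n))$.
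\end{proof}

\subsection*{Proof for Lemma \ref{lem:low}}
\begin{proof}
Fix an estimator with error $\rho$. Suppose $Q\ge\alpha\N(\mu,I)$ as measures. In $n$ independent draws from $Q$, the number coming from this Gaussian component is binomial with integer mean $m$. It is therefore at least $m$ with probability at least $1/2$ \cite{JS}. Conditioned on this event, the data are $m$ inliers and $n-m$ points independent of them, in random order. Hence the estimator succeeds on $Q^{\otimes n}$ with probability at least $0.45$.

By the Gilbert--Varshamov bound, there is a set $\mathcal V$ of at least $e^{d/8}$ unit vectors at pairwise distance at least $1$. By \eqref{eq:standing}, $|\mathcal V|\ge10L$ and $L/|\mathcal V|\le e^{-d/16}$. We take $\mu=\epsilon v$ with $v\in\mathcal V$. If $\rho<\epsilon/2$, then each list entry is within $\rho$ of at most one such mean.

\emph{First term.} Take $v_1,\dots,v_{10L}\in\mathcal V$ and $\epsilon:=\ell/\sqrt{2\log(10L)}$. By Gaussian concentration,
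\[
W:=\int\max_a\varphi(x-\epsilon v_a)\,dx
=e^{-\epsilon^2/2}\,\E e^{\epsilon\max_a\langle g,v_a\rangle}
\le e^{\epsilon\sqrt{2\log(10L)}}=1/\alpha .
\]
So the single density $\max_a\varphi(x-\epsilon v_a)/W$ dominates every $\alpha\N(\epsilon v_a,I)$. If $\rho<\epsilon/2$, the success probability on this density, averaged over $a$, is at most $1/10$. Hence $\rho\ge\epsilon/2$.

\emph{A testing bound.} Suppose that for each $v\in\mathcal V$ there is a distribution $Q_v\ge\alpha\N(\epsilon v,I)$ with
\begin{equation}\label{eq:kl}
n\,\KL\bigl(Q_v\,\|\,\N(0,I)\bigr)\le d/100 .
\end{equation}
We claim that $\rho\ge\epsilon/2$. Otherwise, draw $v$ uniformly and consider the event that the list has an entry within $\rho$ of $\epsilon v$. It has probability at least $0.45$ with data from $Q_v$, and at most $e^{-d/16}$ with data from $\N(0,I)$. The data processing inequality gives $d/100\ge0.45\,d/16-\log2$, which is false under \eqref{eq:standing}.

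\emph{Third term.} Take $Q_v:=(1-\alpha)\N(0,I)+\alpha\N(\epsilon v,I)$. By convexity its divergence is at most $\alpha\epsilon^2/2$, so \eqref{eq:kl} holds with $\epsilon^2=d/(50\alpha n)$.

\emph{Second term.} Let $\Gamma:=\max\{1/\alpha,n/d\}\ge2$ and $\epsilon^2:=\ell^2/(64\log\Gamma)$. Define
\[
h(x):=\bigl(\sqrt\alpha\,e^{\epsilon\langle x,v\rangle-\epsilon^2/2}-1\bigr)_+ ,
\]
and let $Q_v$ have density $\varphi\,(1+h)/(1+\E h(g))$. Put $\lambda:=\ell/(2\epsilon^2)\ge2$. Since $h$ vanishes unless $\epsilon\langle x,v\rangle>\ell/2$, we have $h(x)^2\le e^{\lambda(\epsilon\langle x,v\rangle-\ell/2)}$. Therefore
\[
\E h(g)^2\le e^{\lambda^2\epsilon^2/2-\lambda\ell/2}=e^{-\ell^2/(8\epsilon^2)}=\Gamma^{-8}.
\]
It follows that $1+\E h(g)\le17/16\le\alpha^{-1/2}$. As $\varphi(x)(1+h(x))\ge\sqrt\alpha\,\varphi(x-\epsilon v)$, we get $Q_v\ge\alpha\N(\epsilon v,I)$. The KL divergence is at most the $\chi^2$ divergence, which is at most $\E h(g)^2$. Since $n\Gamma^{-8}\le d\,\Gamma^{-7}\le d/128$, condition \eqref{eq:kl} holds.
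\end{proof}

\subsection*{Proof for Theorem \ref{thm:alg}}
\begin{proof}
If $n<n_0$, then $m\le401$. With probability at least $1-e^{-8}$ an inlier is returned. The first one has squared error at most $20d=O(d/m)$ with probability at least $0.95$. So assume $n\ge n_0$. Then $n_{j^*}>n/4$.

Let $I_j$ be the set of inlier positions in block $j$, and let $k_j:=|I_j|$. This count is hypergeometric, with mean $m_j$ and variance at most $m_j$. By Chebyshev's inequality, $k_j\ge m_j/2$ for all $j$, except with probability $\sum_j4/m_j\le0.02$. Condition on inlier positions with this property and on the values of the outliers. The inliers remain independent with law $\N(\mu,I)$. Define
\[
e_j:=\frac1{k_j}\sum_{i\in I_j}\E\|y_i-\mu\|^2,\qquad\text{so that } e_0=d .
\]
Fix $j\ge1$, assume $e_{j-1}<\infty$, and put $\sigma^2:=32/m_j$. Let $\pi_i$ and $\tilde\pi_i$ be the prior and posterior used at position $i$. Let $\pi_{\rm start}$ and $\pi_{\rm end}$ be the priors at the two ends of the block. Write $g_i:=x_i-\mu$ and
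\[
f_i(\nu):=\exp\Bigl(\tfrac12\langle g_i,\nu-\mu\rangle-\tfrac14\|\nu-\mu\|^2\Bigr),\qquad Z_i:=\int f_i\,d\pi_i .
\]
As a function of $\nu$, $f_i$ is proportional to $e^{-\|x_i-\nu\|^2/4}$. Thus $d\tilde\pi_i=(f_i/Z_i)\,d\pi_i$.

\emph{Step 1: the total log-loss on inliers is small.} The update multiplies the prior by $1-\alpha+\alpha f_i/Z_i$. Bound this factor below by $1-\alpha$ at outliers and by $\alpha f_i/Z_i$ at inliers. Since $\pi_{\rm end}$ has total mass one,
\begin{equation}\label{eq:mass}
1\ge(1-\alpha)^{n_j}\,\alpha^{k_j}\Bigl(\prod_{i\in I_j}Z_i^{-1}\Bigr)\int\prod_{i\in I_j}f_i\,d\pi_{\rm start}.
\end{equation}
Let $Q:=\N(\mu,\sigma^2I)$. We have $\int\log f_i\,dQ=-\sigma^2d/4$, so Jensen's inequality gives
\[
\log\int\prod_{i\in I_j}f_i\,d\pi_{\rm start}\ge-\frac{k_j\sigma^2d}4-\KL(Q\,\|\,\pi_{\rm start}).
\]
The components of $\pi_{\rm start}$ indexed by $I_{j-1}$ have total weight at least $\alpha/2$. By convexity of the divergence,
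\[
\KL(Q\,\|\,\pi_{\rm start})\le\log\frac2\alpha+\frac1{k_{j-1}}\sum_{i\in I_{j-1}}\frac{\|y_i-\mu\|^2}{2\sigma^2}.
\]
Take logarithms in \eqref{eq:mass}, use $-\log(1-\alpha)\le2\alpha$, and take expectations:
\begin{equation}\label{eq:regret}
\E\sum_{i\in I_j}(-\log Z_i)\le2m_j+k_j\ell+\frac{k_j\sigma^2d}4+\log\frac2\alpha+\frac{e_{j-1}}{2\sigma^2}.
\end{equation}
Each summand is at least $-\|g_i\|^2/4$, so each is integrable.

\emph{Step 2: log-loss controls squared error.} For $i\in I_j$, the vector $g_i$ is standard Gaussian and independent of $\pi_i$. Hence
\[
\E\Bigl[Z_i\int e^{\|\nu-\mu\|^2/8}\,\tilde\pi_i(d\nu)\Bigr]
=\E\int e^{\langle g_i,\nu-\mu\rangle/2-\|\nu-\mu\|^2/8}\,\pi_i(d\nu)=1 .
\]
Taking logarithms and applying Jensen's inequality yields
\begin{equation}\label{eq:loss}
\tfrac18\,\E\|y_i-\mu\|^2\le\tfrac18\,\E\int\|\nu-\mu\|^2\,\tilde\pi_i(d\nu)\le\E(-\log Z_i).
\end{equation}

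\emph{Step 3: the recursion.} Combine \eqref{eq:regret} and \eqref{eq:loss}. Using $k_j\ge m_j/2\ge400$ and $\ell\ge\log2$, we obtain
\[
e_j\le\frac{e_{j-1}}4+\frac{64d}{m_j}+60\ell .
\]
Since $m_0\le401$ and $m_j=2m_{j-1}$, induction gives $e_j\le401d/m_j+80\ell$. In particular, $e_{j^*}\le B:=1604\,d/m+80\ell$.

The last step of the algorithm draws no inlier with probability at most $(1-\alpha/2)^{8/\alpha}<0.02$. Otherwise, the first inlier drawn is uniform in $I_{j^*}$. By Markov's inequality, its squared error exceeds $20B$ with probability at most $0.05$. The total failure probability is at most $0.09$.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:high}}
\begin{proof}
Call $\nu$ plausible if every intersection $V$ of at most $M$ open halfspaces contains at least $m\bigl(\N(\nu,I)(V)-1/M\bigr)$ data points. Since $m\ge CdM^4$, uniform convergence on the inliers shows that $\mu$ is plausible with probability at least $0.9$.

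Suppose $\nu_1,\dots,\nu_M$ are plausible and at pairwise distance at least $\epsilon>0$. We show that $\epsilon\le C'\ell/\sqrt{\log M}$ for an absolute constant $C'$. The lemma then follows by returning a maximal $2C'\ell/\sqrt{\log M}$-separated set of plausible vectors.

Let $V_a$ be the open Voronoi cell of $\nu_a$, and set
\[
W:=\int\max_a\varphi(x-\nu_a)\,dx=\sum_a\N(\nu_a,I)(V_a).
\]
This is the Shtarkov integral, whose relation to Gaussian width is studied in \cite{Mou}. The cells are disjoint, so plausibility gives $n\ge m(W-1)$. Hence $W\le2/\alpha$.

Let $N:=\lfloor4/\alpha\rfloor+1\le\sqrt M$ and $R^2:=8\log(2N)=O(\ell)$. Suppose $N$ of the vectors were at pairwise distance at least $R$. In the Voronoi diagram of these $N$ vectors, each Gaussian gives its own cell mass at least $1-Ne^{-R^2/8}=1/2$. Removing vectors can only decrease $W$, so $W\ge N/2>2/\alpha$, a contradiction.

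Thus fewer than $N$ balls of radius $R$ cover all $M$ vectors. One of them, with center $z$, contains at least $\sqrt M$ of the vectors. Let $A$ index these. By Jensen's and Sudakov's inequalities,
\[
\frac2\alpha\ge W\ge\E\exp\Bigl(\max_{a\in A}\langle g,\nu_a-z\rangle-\frac{R^2}2\Bigr)\ge\exp\Bigl(c\epsilon\sqrt{\log M}-\frac{R^2}2\Bigr).
\]
Taking logarithms proves the claim.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:obl}}
\begin{proof}
The lower bound is Lemma \ref{lem:low}. For the upper bound, let $C_1$ be a large absolute constant. If $\Lambda\le\alpha^{-C_1}$, then $\ell\le C_1\ell^2/\log\Lambda$, and Theorem \ref{thm:alg} suffices.

Otherwise, \eqref{eq:Lambda} gives $\Lambda\le\min\{L,n/d\}$. Put $M:=\lfloor\Lambda^{1/5}\rfloor$. Then $(6/\alpha)^2\le M\le L$ and $m\ge\alpha\Lambda d\ge CdM^4$. Lemma \ref{lem:high} gives squared error $O(\ell^2/\log\Lambda)$.
\end{proof}

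\subsection*{Proof for Lemma \ref{lem:glue}}
\begin{proof}
Let $\mathcal D$ be the law of an $n'\times d$ matrix with independent $\N(0,K)$ columns. Draw an index $a$ uniformly from $[10L]$ and, independently, a mean $\mu\sim\N(0,\tau I)$. Given the $m$ inliers, the adversary builds a matrix $X$ as follows.
\begin{enumerate}
\item It draws $m'-m$ more independent points from $\N(\mu,I)$ and places them, with the inliers, in the rows $S_a$.
\item It draws the other rows from their conditional law under $\mathcal D$, given the rows $S_a$.
\end{enumerate}
It submits the $n'-m$ rows it has drawn, together with $n-n'$ zero vectors. This is a valid adaptive adversary.

Given $a$, and averaging over $\mu$, the rows $S_a$ have independent columns with law $\N(0,I+\tau J)$. By (i), this is their marginal law under $\mathcal D$. So $X\sim\mathcal D$ for every value of $a$. The learner sees a random permutation of the rows of $X$ and the zero vectors. Therefore $a$ is independent of the pair consisting of $X$ and the returned list.

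Let $\bar x_b$ be the average of the rows $S_b$. By (ii), the difference of two such averages is a centered spherical Gaussian with variance at least $\delta^2$ per coordinate. All the averages are thus at pairwise distance at least $\delta\sqrt d/2$, except with probability $(10L)^2e^{-d/4}\le0.1$. When they are, each list entry is at distance less than $\delta\sqrt d/4$ from at most one of them. By the independence of $a$,
\[
\Pr\bigl(\text{some entry is at distance less than }\delta\sqrt d/4\text{ from }\bar x_a\bigr)\le0.1+0.1 .
\]
On the other hand, $\E\|\bar x_a-\mu\|^2=d/m'$, so $\|\bar x_a-\mu\|\le2\sqrt{d/m}$ with probability at least $3/4$. An estimator with error $\rho$ therefore has an entry within $\rho+2\sqrt{d/m}$ of $\bar x_a$ with probability at least $0.65$. It follows that
\[
\delta\sqrt d/4\le\ada+2\sqrt{d/m}.
\]
By Lemma \ref{lem:low}, $\sqrt{d/m}=O(\obl)=O(\ada)$, which completes the proof.
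\end{proof}

\subsection*{Proof for Theorem \ref{thm:kneser}}
\begin{proof}
If $\alpha>1/4$, the claim follows from Lemma \ref{lem:low}. Otherwise set
\[
q:=\Bigl\lfloor\frac1{2\alpha}\Bigr\rfloor\ge\max\Bigl\{2,\frac1{4\alpha}\Bigr\},\qquad
t:=\Bigl\lceil\frac{10L}q\Bigr\rceil\le41\alpha L,\qquad N:=\binom{tq}t .
\]
Since $N\le(eq)^t\le\alpha^{-2t}$, the hypothesis gives $n\ge2N$. Use each $t$-subset of $[tq]$ as the label of $w:=\lceil mq/N\rceil$ rows. The number of rows is $n'=wN\le mq+N\le n$. There are $tq\ge10L$ sets $S_a$, each of size $m'=n'/q\ge m$. We check the conditions of Lemma \ref{lem:glue} for the matrix \eqref{eq:K}.

\emph{Positive semidefiniteness.} For $v\ge2t$, the Kneser graph on the $t$-subsets of $[v]$ has adjacency eigenvalues $(-1)^j\binom{v-t-j}{t-j}$ for $j=0,\dots,t$, where the index $j=0$ accounts only for the constant vector \cite{Lov}. The matrix $P$ is the tensor product of the normalized adjacency matrix with the $w\times w$ matrix $J/w$. So $P$ is symmetric, and each of its eigenvalues on $\one^\perp$ is either $0$ or
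\[
\lambda_j=(-1)^j\prod_{i=0}^{j-1}\frac{t-i}{tq-t-i},\qquad1\le j\le t .
\]
Each factor is at most $1/(q-1)$. A positive $\lambda_j$ has $j\ge2$, so it is at most $(q-1)^{-2}$. Thus $K\succeq0$ on $\one^\perp$. Also $K\one=\one$, so $K\succeq0$.

\emph{Condition (i).} Any two labels in $S_a$ both contain $a$. Hence $P$ vanishes on $S_a\times S_a$, and (i) holds with $\tau=(q-1)^2/n'$.

\emph{Condition (ii).} From a label that does not contain $a$, a uniform disjoint label contains $a$ with probability $t/(tq-t)$. Therefore
\[
P\one_{S_a}=\frac{\one-\one_{S_a}}{q-1}.
\]
For $f=(\one_{S_a}-\one_{S_b})/m'$, this gives $Pf=-f/(q-1)$. Since $Jf=0$, we get $Kf=qf$. Moreover, $|S_a\cap S_b|/m'=(t-1)/(tq-1)\le1/2$, so $\|f\|^2\ge1/m'$. Hence
\[
f^\top Kf\ge\frac q{m'}=\frac{q^2}{n'}\ge\frac1{16\alpha^2n}.
\]
Lemma \ref{lem:glue} completes the proof.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:lines}}
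\begin{proof}
If $\alpha>1/8$, or $m=1$, or $L>1/(640\alpha^2)$, then $\alpha L(1+\alpha^2n)=\Omega(m)$, and Lemma \ref{lem:low} suffices. Otherwise, choose a prime $p\in[1/(8\alpha),1/(4\alpha)]$ by Bertrand's postulate, and set
\[
t:=\lceil10L/p\rceil\le p,\qquad r:=\lceil m/p\rceil,\qquad w:=\lceil m/r\rceil .
\]
Then $2\le w\le p$. Place $r$ rows in each cell $(x,y)\in\{0,\dots,w-1\}\times\mathbb F_p$. For each slope $s\in\{0,\dots,t-1\}$ and each $z\in\mathbb F_p$, take the set of rows on the line $y=sx+z$. This gives $tp\ge10L$ sets $S_a$, each of size $m'=wr\in[m,2m]$. The number of rows is $n'=pm'\le n$.

Let $G:=\sum_a\one_{S_a}\one_{S_a}^\top$, summed over all $tp$ lines. Let $H_{ij}$ be $1$ if rows $i$ and $j$ share a cell, and $0$ otherwise. Define
\[
K:=I+\tau\bigl(G-(t-1)H\bigr),\qquad\tau:=\frac1{tr}.
\]
Since $H\preceq rI$, we have $K\succeq\tau G\succeq0$. Each cell lies on $t$ of the lines, and two distinct cells lie on at most one common line. So $G=J+(t-1)H$ on $S_a\times S_a$, which proves (i).

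Two distinct lines share at most one cell. Hence, for $f=(\one_{S_a}-\one_{S_b})/m'$,
\[
f^\top Kf\ge\tau\bigl(\langle f,\one_{S_a}\rangle^2+\langle f,\one_{S_b}\rangle^2\bigr)\ge2\tau\Bigl(1-\frac1w\Bigr)^2\ge\frac1{2tr}.
\]
Finally, $t\le81\alpha L$ and $r\le1+8\alpha^2n$. Lemma \ref{lem:glue} completes the proof.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:ada}}
\begin{proof}
For the upper bound, repeat the proof for Theorem \ref{thm:obl} with Lemma \ref{lem:res} in place of Theorem \ref{thm:alg}. Lemma \ref{lem:high} already allows adaptive adversaries.

For the lower bounds, Lemma \ref{lem:low} gives $\ada^2\ge\obl^2=\Omega(\ell^2/\log\Lambda)$. The second term of $\Psi$ comes from Theorem \ref{thm:lines} for general $n$, and from Theorem \ref{thm:kneser} when $n\ge\alpha^{-100\alpha L}$.
\end{proof}

\end{document}
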